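# Isometric subspace tracking for online PCA with relative error

Claude

*Autonomous unpublished manuscript*

## Abstract

In online principal component analysis, points in $\mathbb R^d$ arrive one at a time, and each must be assigned a vector in $\mathbb R^\ell$ immediately and for good. The error is the total squared distance between the points and their vectors, after the best isometric embedding of $\mathbb R^\ell$ into $\mathbb R^d$. Known algorithms either lose an additive term proportional to the total mass of the data, or need a dimension $\ell$ that grows with the length and conditioning of the stream. We show that neither is necessary. We give a deterministic algorithm with $\ell=O(k/\epsilon)$ whose error is at all times at most $1+\epsilon$ times that of offline rank $k$ PCA. It needs no prior information about the data, and its dimension is optimal up to a constant factor among deterministic algorithms.

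The main tool is an update that moves the embedding by a reflection while preserving an exact identity for the lost covariance. Our methods also determine the number of columns needed for online column subset selection, where a logarithmic dependence on the scale of the data is unavoidable.

## 1 Introduction

Suppose that a stream of points lies close to an unknown line with unit direction $e$, and that each point must be replaced by one number as it arrives. We could estimate $e$ from the first points and project the others onto the estimate. However, any mistake in the estimate is multiplied by the mass of all later points, so the error can exceed the optimum by an arbitrary factor. There is a better rule when all points make an angle of at most $\theta<\pi/2$ with $e$. We output $y_t=\|x_t\|$, and then

$$\sum_t\|x_t-y_te\|^2\ \le\ \frac{2}{1+\cos\theta}\sum_t\|x_t-(e^\top x_t)e\|^2 .$$

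This rule commits to the outputs but never to the direction that decodes them. We use the same freedom for every rank and for arbitrary streams. The next three paragraphs describe the results.

**Relative error with $O(k/\epsilon)$ coordinates.** Let $X\in\mathbb R^{d\times n}$ have the points $x_t$ as columns, and let $Y\in\mathbb R^{\ell\times n}$ have the outputs $y_t$ as columns. The vector $y_t$ must be produced before $x_{t+1}$ is revealed. Following Boutsidis et al. (2015), we compare

$$\mathrm{err}(X,Y)=\min_{\Psi^\top\Psi=I_\ell}\|X-\Psi Y\|_F^2\qquad\text{with}\qquad \mathrm{OPT}=\min_{\mathrm{rank}(X')\le k}\|X-X'\|_F^2 .$$

The decoder $\Psi$ must be an isometry, so that a downstream learner can use the outputs in place of the points without knowing $\Psi$. Our main result is a deterministic algorithm for which

$$\mathrm{err}(X,Y)\le(1+\epsilon)\,\mathrm{OPT},\qquad\text{with }\ell=O(k/\epsilon).$$

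To our knowledge, it was open whether any dimension depending only on $k$ and $\epsilon$ permits this guarantee, even with randomization. We also show that every deterministic algorithm needs $\ell\ge k/\epsilon-1$.

**A decoder that moves.** Earlier algorithms project onto a growing subspace, and they spend a new coordinate whenever a heavy direction has to be corrected. We correct such directions by moving the decoder. The output is chosen so that a recursive least squares update of the decoder is exactly a reflection. A determinant test decides when a new coordinate is needed. When all coordinates are in use, some are released for reuse. We orient each reused coordinate so that its old outputs do little harm.

**Online column selection.** In this companion problem, each column is kept or discarded on arrival. The kept columns should span $X$ up to error $(1+\epsilon)\mathrm{OPT}+\xi$, for a given tolerance $\xi>0$. With $R=\|X\|_F^2/\xi$, the determinant test yields a deterministic algorithm that keeps $O\big(\frac k\epsilon\log(2+R)\big)$ columns. This is optimal for $\epsilon\le 1/8$ and $R\ge\epsilon^{-2}$, even among randomized algorithms.

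**Related work.** Boutsidis et al. (2015) introduced this form of online PCA and obtained error $\mathrm{OPT}+\epsilon\|X\|_F^2$. They use $O(k/\epsilon^2)$ coordinates when $\|X\|_F$ is known and no point is too heavy, and $k\cdot\mathrm{poly}(1/\epsilon)$ coordinates in general. Karnin and Liberty (2015) proved additive bounds in the spectral norm. Bhaskara et al. (2019) gave the first relative error bounds for both of our problems, by sampling columns according to their residuals. Braverman et al. (2020) improved them, reaching $O(\frac k\epsilon\log n\log^2\kappa)$ columns for subset selection, where $\kappa$ is a condition number of the stream. In both papers the algorithms are randomized, and the PCA dimension contains logarithmic factors in the length and in the conditioning or scale of the stream.

If arbitrary linear decoders are allowed, then a random projection to $O(k/\epsilon)$ dimensions suffices for a fixed stream (Sarlós, 2006; Clarkson and Woodruff, 2009). This does not give relative error with an isometric decoder. The online PCA of Warmuth and Kuzmin (2008) is a different problem, in which a subspace is predicted before each point and no common embedding is required. Offline, $\Theta(k/\epsilon)$ columns are necessary and sufficient for subset selection (Deshpande and Vempala, 2006; Guruswami and Sinop, 2012), and residual sampling nearly attains this number (Epperly, 2026).

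Several of our tools have precedents. Tracking a subspace by recursive least squares is due to Yang (1995), and orthonormal and Householder variants were given by Abed-Meraim et al. (2000) and Douglas (2000). Our identity for the lost covariance is a matrix version of the leave-one-out formula for least squares. Dereziński and Warmuth (2018) prove that formula through volumes, and they analyze regularized volume sampling with the same one-point calculus of determinant ratios, inverses and statistical dimension that we use. The determinant test is a barrier argument in the style of Batson et al. (2012), which Cohen et al. (2016) brought to online row sampling. Passing from a one-sided covariance bound to a low-rank error bound is familiar from Frequent Directions (Ghashami et al., 2016).

**Outline of the paper.** Section 2 develops the reflection update and the determinant test. Section 3 states the main theorem and its algorithm, gives the matching lower bound, and then proves the theorem. Section 4 treats column selection, and Section 5 concludes with open questions.

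## 2 Isometric tracking

For a positive semidefinite matrix $T$, let $\mathrm{head}(T)$ be the sum of its $k$ largest eigenvalues, and let $\mathrm{tail}(T)=\mathrm{tr}(T)-\mathrm{head}(T)$. Thus $\mathrm{OPT}=\mathrm{tail}(XX^\top)$. We write $\|\cdot\|_*$ for the nuclear norm.

A *decoder* is a matrix $\Phi\in\mathbb R^{d\times\ell}$ such that $\Phi^\top\Phi$ is the orthogonal projection onto a subspace $V\subseteq\mathbb R^\ell$, called the *live space*. Along with it we keep a matrix $A\succeq0$ with range in $V$, and a scale $\mu>0$. Let $H=A+\mu I$. For a new point $x$, define

$$p=\Phi^\top x,\qquad z=x-\Phi p,\qquad u=\frac{z}{\sqrt{1+p^\top H^{-1}p}} .\tag{2.1}$$

A fixed decoder would lose $\|z\|^2$ on this point. The following lemma shows that a moving decoder loses only about $\|u\|^2$, which can be far smaller.

**Lemma 2.1** *Suppose that $0<\|u\|^2\le\mu/16$. There is a unique $\alpha\in(0,\mu/32]$ for which $g=(H-\alpha I)^{-1}p$ and $y=Hg$ satisfy*

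$$\|y\|^2+2\alpha=\|x\|^2.\tag{2.2}$$

*Put $r=x-\Phi y$, $\ s=1+y^\top g$, $\ \Phi'=\Phi+rg^\top/s$ and $H'=H+yy^\top$. Then:*

*(a) $y\in V$, and $\Phi'$ is a decoder with live space $V$;*

*(b) $\Phi'H'=\Phi H+xy^\top$;*

*(c) $\Phi'H'\Phi'^\top=\Phi H\Phi^\top+xx^\top-rr^\top/s$;*

*(d) $rr^\top/s\preceq2uu^\top+E$ for some $E\succeq0$ with $\mathrm{tr}(E)\le2^{-9}\mu^2\|g\|^2/s$;*

*(e) $\|u\|^2\le\frac98\big(\|x\|^2-\|y\|^2\big)$.*

**Proof** In an eigenbasis of $H$, with eigenvalues $h_i\ge\mu$, we have $y_i=p_i/(1-\alpha/h_i)$. So the left side of (2.2) is continuous and strictly increasing for $\alpha\in[0,\mu)$, and at $\alpha=0$ it equals $\|p\|^2<\|x\|^2$. Since $(1-t)^{-2}\ge1+2t$, it is at least $\|p\|^2+2\alpha(1+p^\top H^{-1}p)$. This lower bound equals $\|x\|^2$ at $\alpha=\|u\|^2/2\le\mu/32$, which proves existence and uniqueness. The same expression for $y_i$, together with $s=1+y^\top H^{-1}y$, gives

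$$1+p^\top H^{-1}p\ \le\ s\ \le\ (32/31)^2\,(1+p^\top H^{-1}p).\tag{2.3}$$

The space $V$ is invariant under $H$ and contains $p$, so it contains $g$ and $y$. From $y=p+\alpha g$ we get $r=z-\alpha\Phi g$ and $\Phi^\top r=-\alpha g$. By (2.2),

$$\|r\|^2=\|z\|^2+\alpha^2\|g\|^2=2\alpha+\|y\|^2-\|y-\alpha g\|^2+\alpha^2\|g\|^2=2\alpha s .$$

It follows that

$$\Phi'=\Big(I-\frac{2rr^\top}{\|r\|^2}\Big)\Phi ,$$

which proves (a). Next, $g^\top H'=s\,y^\top$, so $\Phi'H'=\Phi H+(\Phi y+r)y^\top$, which is (b). Multiplying (b) by $\Phi'^\top$ and using $\Phi Hg=\Phi y=x-r$, we obtain

$$\Phi'H'\Phi'^\top=\Phi H\Phi^\top+\frac{(x-r)r^\top}{s}+x(x-r)^\top+\frac{s-1}{s}\,xr^\top ,$$

and this simplifies to (c).

For (d), note that $rr^\top\preceq2zz^\top+2\alpha^2\Phi gg^\top\Phi^\top$. Divide by $s$, and use the first inequality of (2.3) and $\alpha\le\mu/32$. For (e), the second inequality of (2.3) gives $\|x\|^2-\|y\|^2=\|r\|^2/s\ge\|z\|^2/s\ge(31/32)^2\|u\|^2$. ∎

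### 2.1 A determinant test

The losses $uu^\top$ must not pile up in one direction. The following procedure examines a sequence of nonzero vectors and accepts a few whose directions dominate all the rejected ones.

> **Test** with scale $\mu>0$. Start with $N=I_d$. Given $u\ne0$, let $w=u/\|u\|$.
>
> 1. If $\|u\|^2>\mu/16$, accept $u$ as *large*.
> 2. Otherwise, if $w^\top N^{-1}w>3$, accept $u$ as *small* and set $N\leftarrow N+ww^\top$.
> 3. Otherwise, reject $u$ and set $N\leftarrow N-2uu^\top/\mu$.

**Lemma 2.2** *For every input sequence, $N$ stays positive definite, and at all times*

$$2\sum_{\rm rejected}uu^\top\preceq\mu\Big(I+\sum_{\rm accepted}ww^\top\Big),\qquad \#\{\text{small acceptances}\}\le\frac{24}{\mu}\sum_{\rm rejected}\|u\|^2 .$$

**Proof** At a rejection, let $\beta=2\|u\|^2/\mu\le1/8$. Then $\beta\,w^\top N^{-1}w\le3/8<1$, so $N-\beta ww^\top\succ0$. The first inequality follows from $N\succ0$.

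For the second, consider $\mathrm{tr}(N)-\ln\det(N)-d$, which is nonnegative and starts at zero. Recall that $\det(N+cww^\top)/\det(N)=1+c\,w^\top N^{-1}w$. A small acceptance therefore changes this potential by at most $1-\ln4<-1/3$. A rejection changes it by at most

$$-\beta-\ln(1-3\beta)\le-\beta+\frac{3\beta}{1-3\beta}\le4\beta=\frac{8\|u\|^2}{\mu}.$$

Summing the changes proves the claim. ∎

## 3 Online PCA with the smallest number of coordinates

We assume $d>\ell$, since otherwise the points can be output unchanged. Expanding the square in the definition of the error gives the Procrustes formula

$$\mathrm{err}(X,Y)=\|X\|_F^2+\|Y\|_F^2-2\|XY^\top\|_* .\tag{3.1}$$

**Theorem 3.1** *For every integer $k\ge1$ and every $\epsilon\in(0,1]$, there is a deterministic online algorithm with target dimension $\ell=O(k/\epsilon)$ such that, for all $d>\ell$, all $n$ and all $X\in\mathbb R^{d\times n}$,*

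$$\mathrm{err}(X,Y)\le(1+\epsilon)\,\mathrm{OPT}.$$

*The only parameters of the algorithm are $k$ and $\epsilon$.*

In particular, the bound holds for every prefix of the stream, and each point may depend on the earlier outputs. We have not optimized the constants. Set

$$m=1500k+\lceil810k/\epsilon\rceil,\qquad\ell=k+32(m+1).$$

Besides $\Phi$, $A$ and $\mu$, the algorithm keeps a matrix $D\in\mathbb R^{d\times\ell}$ that records the movement of the decoder.

> **Algorithm Track.** Start with $\Phi=0$, $A=0$, $D=0$ and $\mu=0$. For each point $x$:
>
> 1. Compute $p$ and $z$ from (2.1), and also $u$ if $\mu>0$. Perform the first action that applies.
>    - **Copy.** If $z=0$, let $y=p$.
>    - **Open.** If $\mu=0$ or the Test accepts $u$, let $w=z/\|z\|$. Choose a unit vector $v\perp V$, with its sign such that $w^\top Dv\ge0$. Set $\Phi\leftarrow\Phi+wv^\top$ and $y=p+\|z\|v$.
>    - **Reflect.** Otherwise, take $y$ and $\Phi'$ from Lemma 2.1. Set $D\leftarrow D+\mu(\Phi'-\Phi)$ and then $\Phi\leftarrow\Phi'$.
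> 2. Output $y$ and set $A\leftarrow A+yy^\top$.
> 3. **Release.** If now $V=\mathbb R^\ell$, do the following.
>    - Let $a_1\ge\dots\ge a_\ell$ be the eigenvalues of $A$, with orthonormal eigenvectors $v_i$.
>    - Split the indices $k+33,\dots,\ell$ into their $32$ residue classes modulo $32$. Let $F$ be a class that minimizes $\sum_{i\in F}v_i^\top\Phi^\top Dv_i$, and let $Q=\sum_{i\in F}v_iv_i^\top$.
>    - Set $\mu\leftarrow\max\{2\mu,\ \mathrm{tail}(A)/(32k)\}$, and restart the Test with this scale.
>    - Set $\Phi\leftarrow\Phi(I-Q)$ and $A\leftarrow A(I-Q)$.

Every action leaves $\Phi$ a decoder and keeps the range of $A$ inside the live space. An opening adds one live dimension and a release removes exactly $m$, so a vector $v$ is always available. In exact arithmetic, a point costs $O(d^2)$ operations, at most one $\ell\times\ell$ eigendecomposition, and the solution of the monotone scalar equation (2.2). The memory is $O(d^2)$.

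We first show that the dimension in Theorem 3.1 cannot be improved. The theorem is then proved in Section 3.2.

### 3.1 Lower bound

The lower bound already holds for the weaker additive guarantee.

**Proposition 3.2** *Let $\epsilon\in(0,1)$ and $d>\ell$. If a deterministic online algorithm with target dimension $\ell$ achieves $\mathrm{err}(X,Y)\le\mathrm{OPT}+\epsilon\|X\|_F^2$ on all streams in $\mathbb R^d$, then $\ell\ge k/\epsilon-1$.*

**Proof** Fix a subspace of dimension $\ell+1$, and let $M_t=\sum_{i\le t}x_iy_i^\top$. Since $M_{t-1}$ has only $\ell$ columns, the subspace contains a unit vector $x_t$ with $M_{t-1}^\top x_t=0$. Present this vector next. Then $M_t^\top M_t=M_{t-1}^\top M_{t-1}+y_ty_t^\top$, so $XY^\top$ and $Y$ have the same singular values $\sigma_1,\dots,\sigma_\ell$. By (3.1),

$$\mathrm{err}(X,Y)=n+\sum_{i=1}^\ell(\sigma_i^2-2\sigma_i)\ge n-\ell .$$

The matrix $XX^\top$ has trace $n$ and rank at most $\ell+1$, so $\mathrm{OPT}\le n-n\min\{1,\frac{k}{\ell+1}\}$. Letting $n\to\infty$ gives $\epsilon\ge k/(\ell+1)$. ∎

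The same argument applies to randomized algorithms if the stream may depend on their past outputs.

### 3.2 Error bound (proof of Theorem 3.1)

The releases divide the run into epochs $0,1,\dots,J$, the last of which is unfinished and may be empty. Let $\mu_j$ be the scale in epoch $j$. Let $\tau_j$ be $\mathrm{tail}(A)$ at the end of that epoch, before the release if $j<J$. In epoch $0$ the matrix $A$ is positive definite on $V$, because each opening outputs a vector with a nonzero component along the new direction. Hence $\mu_j>0$ for $j\ge1$. The update of the scale gives

$$\sum_{j=0}^J\mu_j\le2\mu_J,\qquad\tau_j\le32k\mu_{j+1}\quad(j<J).\tag{3.2}$$

Consider the release that ends epoch $j$. Each $a_i$ with $i\in F$ is at most the average of $a_{i-31},\dots,a_i$. These windows are disjoint and contain only indices above $k$. Therefore

$$\mathrm{tr}(AQ)\le\tau_j/32\le k\mu_{j+1}.\tag{3.3}$$

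Let $W$ be the sum of $\mathrm{tr}(AQ)$ over all releases. Then $W\le2k\mu_J$, and at the end of the stream $\|Y\|_F^2=\mathrm{tr}(A)+W$.

Our first lemma is the reason for the choice of the sign of $v$ and of the class $F$.

**Lemma 3.3** *At all times, $\mathrm{tr}(\Phi^\top D)\ge-k\mu$.*

**Proof** In epoch $0$ we have $D=0$. From then on, let $q=\|D\|_F^2/(2\mu)$ and

$$B=\mathrm{tr}(\Phi^\top D)-q=\frac\mu2\Big(\|\Phi\|_F^2-\|\Phi-D/\mu\|_F^2\Big).$$

We show by induction that $B\ge-k\mu$. At the start of epoch $1$, $B=0$. A copy does not affect $B$. A reflection changes neither $\|\Phi\|_F$ nor $\Phi-D/\mu$, so it preserves $B$. An opening adds $w^\top Dv\ge0$ to $B$.

At a release, put $c_i=v_i^\top\Phi^\top Dv_i$ and $k'=k+32$. Then $\sum_ic_i=B+q$ and

$$\Big|\sum_{i\le k'}c_i\Big|\le\sqrt{k'}\,\|D\|_F\le q+\frac{k'\mu}2 .$$

The choice of $F$ thus gives $\sum_{i\in F}c_i\le(B+2q+k'\mu/2)/32$. The release subtracts this sum from $\mathrm{tr}(\Phi^\top D)$. It also at least halves $q$, since the new scale is $\mu'\ge2\mu$. So the new value of $B$ is at least

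$$B+\frac q2-\frac{B+2q+k'\mu/2}{32}\ \ge\ \frac{31}{32}B-k\mu\ \ge\ -2k\mu\ \ge\ -k\mu' .\qquad∎$$

This reduces the error to the mass that is missing from $A$.

**Lemma 3.4** *At the end of the stream, $\mathrm{err}(X,Y)\le\|X\|_F^2-\mathrm{tr}(A)+8k\mu_J$.*

**Proof** Steps 1 and 2 together add $xy^\top$ to $\Phi A+D$. For a reflection this is Lemma 2.1(b). For a copy or an opening it holds because the updated decoder maps $y$ to $x$, and because $Av=0$ just before an opening. A release subtracts $\Phi AQ$, whose nuclear norm is $\mathrm{tr}(AQ)$. Hence

$$XY^\top=\Phi A+D+G,\qquad\text{with }\|G\|_*\le W .$$

The spectral norm of $\Phi$ is at most one, so Lemma 3.3 gives

$$\|XY^\top\|_*\ge\mathrm{tr}(\Phi^\top XY^\top)\ge\mathrm{tr}(A)-k\mu_J-W .$$

By (3.1), the error is at most $\|X\|_F^2-\mathrm{tr}(A)+3W+2k\mu_J$, and $W\le 2k\mu_J$. ∎

Next we control the large acceptances and the matrices $E$ of Lemma 2.1(d). Both are charged to the statistical dimension $\mathrm{tr}(A(A+\mu I)^{-1})$.

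**Lemma 3.5** *In epoch $j\ge1$ there are at most $17(k+\tau_j/\mu_j)$ large acceptances, and the traces of the matrices $E$ sum to at most $2^{-9}(k\mu_j+\tau_j)$.*

**Proof** Write $\mu=\mu_j$. The statistical dimension equals $\ell-\mu\,\mathrm{tr}(H^{-1})$. It is nonnegative at the start of the epoch and at most $k+\tau_j/\mu$ at its end. By the Sherman–Morrison formula, an output $y$ increases it by

$$\delta=\frac{\mu\|H^{-1}y\|^2}{1+y^\top H^{-1}y}\ge0 .$$

At a reflection $\delta=\mu\|g\|^2/s$, so $\mathrm{tr}(E)\le2^{-9}\mu\delta$. At an opening, $H^{-1}y$ is the orthogonal sum of $H^{-1}p$ and $\|z\|v/\mu$. Therefore

$$\delta\ge\frac{\|z\|^2/\mu}{1+p^\top H^{-1}p+\|z\|^2/\mu}=\frac{\|u\|^2}{\mu+\|u\|^2},$$

which exceeds $1/17$ if $u$ is large. Summing over the epoch proves both claims. ∎

We can now bound the missing mass.

**Lemma 3.6** *At the end of the stream, $\|X\|_F^2-\mathrm{tr}(A)\le\mathrm{OPT}+7k\mu_J-\tau_J/2$.*

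**Proof** Let $C$ be the sum of $xx^\top$ over the points seen so far, and let $S=\Phi A\Phi^\top$. Throughout epoch $0$ we have $C=S$. Fix an epoch $j\ge1$, and let $\Delta$ denote the change during this epoch, excluding the release. A copy adds $xx^\top$ to $\Phi H\Phi^\top$, and an opening adds $xx^\top+\mu_jww^\top$. Parts (c) and (d) of Lemma 2.1 cover the reflections. Using Lemma 2.2, we get

$$\Delta(\Phi H\Phi^\top)\ \succeq\ \Delta C+\mu_j\sum_{\rm accepted}ww^\top-2\sum_{\rm rejected}uu^\top-\sum E\ \succeq\ \Delta C-\mu_jI-\sum E .$$

Now $\Phi H\Phi^\top=S+\mu_j\Phi\Phi^\top$, and $\Delta(\Phi\Phi^\top)\preceq I$ because $\Phi\Phi^\top$ is a projection. Thus

$$\Delta(C-S)\preceq2\mu_jI+\sum E .$$

A release adds to $C-S$ a positive semidefinite matrix of trace $\mathrm{tr}(AQ)$. Summing over the run gives $XX^\top\preceq S+4\mu_JI+Z$ for some $Z\succeq0$. By Lemma 3.5 and (3.2),

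$$\mathrm{tr}(Z)\le W+2^{-9}\big(2k\mu_J+64k\mu_J+\tau_J\big)\le3k\mu_J+\tau_J/2 .$$

The function $\mathrm{head}$ is monotone and subadditive, and $S$ has the same nonzero eigenvalues as $A$. So

$$\mathrm{head}(XX^\top)\le\mathrm{head}(A)+7k\mu_J+\tau_J/2 .$$

It remains to substitute $\|X\|_F^2=\mathrm{head}(XX^\top)+\mathrm{OPT}$ and $\mathrm{tr}(A)=\mathrm{head}(A)+\tau_J$. ∎

**Proof of Theorem 3.1** Lemmas 3.4 and 3.6 give

$$\mathrm{err}(X,Y)\le\mathrm{OPT}+15k\mu_J-\tau_J/2 .\tag{3.4}$$

If $J=0$, then $\mu_J=0$ and we are done. Otherwise we distinguish two cases, according to how the last release set the scale.

*Case 1: $\mu_J=\tau_{J-1}/(32k)$.* The release leaves the $k$ largest eigenvalues of $A$ unchanged. By (3.3), it removes at most $1/32$ of the tail. Afterwards the eigenvalues can only grow. Hence $\tau_J\ge31k\mu_J$, and (3.4) is at most $\mathrm{OPT}$.

*Case 2: $\mu_J=2\mu_{J-1}>\tau_{J-1}/(32k)$.* Here $\mu_{J-1}>0$, so $J\ge2$ and epoch $J-1$ contains exactly $m$ openings. Since $\tau_{J-1}<64k\mu_{J-1}$, Lemma 3.5 shows that at most $17\cdot65k=1105k$ of them come from large acceptances.

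Every output satisfies $\|y_t\|\le\|x_t\|$. So by Lemma 2.1(e) and Lemma 3.6, the vectors rejected in that epoch satisfy

$$\sum_{\rm rejected}\|u\|^2\le\frac98\big(\|X\|_F^2-\|Y\|_F^2\big)\le\frac98\big(\|X\|_F^2-\mathrm{tr}(A)\big)\le\frac98\big(\mathrm{OPT}+7k\mu_J\big).$$

Lemma 2.2, with scale $\mu_J/2$, now bounds the number of small acceptances, and we obtain

$$m\le1105k+\frac{54}{\mu_J}\big(\mathrm{OPT}+7k\mu_J\big)=1483k+\frac{54\,\mathrm{OPT}}{\mu_J}.$$

By the choice of $m$, this implies $810k/\epsilon\le54\,\mathrm{OPT}/\mu_J$, that is, $15k\mu_J\le\epsilon\,\mathrm{OPT}$. Substituting into (3.4) completes the proof. ∎

## 4 Online column subset selection

We now require the algorithm to keep or discard each column irrevocably. Let $P_t$ be the projection onto the span of the columns kept up to time $t$. Given $k$, $\epsilon\in(0,1]$ and $\xi>0$, the goal is

$$\|X-P_nX\|_F^2\le(1+\epsilon)\,\mathrm{OPT}+\xi .\tag{4.1}$$

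A kept column can be neither moved nor released. The next two theorems show that this costs exactly one logarithmic factor.

**Theorem 4.1** *There is a deterministic online algorithm that satisfies (4.1) on every stream and keeps $O\big(\frac k\epsilon\log(2+\|X\|_F^2/\xi)\big)$ columns.*

**Theorem 4.2** *Let $\epsilon\le1/8$, and let $L\ge1$ be an integer. There is a stream with $\|X\|_F^2\le2^L\xi/\epsilon$ with the following property. Any randomized online algorithm that satisfies (4.1) in expectation on all streams keeps, in expectation, at least $kL/(128\epsilon)$ of its columns.*

**Proof of Theorem 4.1** Let $C_t=\sum_{i\le t}x_ix_i^\top$. Let $\mu_t$ be the smallest number of the form $2^j\xi/k$, with integer $j\ge0$, such that $k\mu_t\ge\epsilon\,\mathrm{tail}(C_t)/2$. This sequence is nondecreasing, and $k\mu_t\le\max\{\xi,\epsilon\,\mathrm{tail}(C_t)\}$. Run the Test with scale $\mu_t$, restarting it whenever the scale changes. Submit the residual $z_t=(I-P_{t-1})x_t$ if it is nonzero, and keep $x_t$ if and only if $z_t$ is accepted.

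For $i\le t$ we have $(I-P_t)x_i=(I-P_t)z_i$, and this vector vanishes if $z_i$ was accepted. Multiply the first inequality of Lemma 2.2 by $I-P_t$ on both sides, and sum over the runs of the Test. Since the scales at least double, we get

$$(I-P_t)\,C_t\,(I-P_t)\preceq\mu_tI .\tag{4.2}$$

The $i$-th largest eigenvalue of the left side is also at most that of $C_t$. At time $n$ its trace is therefore at most $k\mu_n+\mathrm{OPT}$, which proves (4.1).

To count the columns, let $h_t=\min\{1,\|z_t\|^2/\mu_t\}$. A large acceptance has $h_t>1/16$, so by Lemma 2.2 at most $24\sum_th_t$ columns are kept. If $z_t\neq0$, then Cauchy–Schwarz and (4.2) give

$$x_t^\top(C_{t-1}+\mu_tI)^{-1}x_t\ge\frac{(z_t^\top x_t)^2}{z_t^\top(C_{t-1}+\mu_tI)z_t}\ge\frac{\|z_t\|^2}{2\mu_t}.$$

Define $\Gamma_t(\mu)=\ln\det(I+C_t/\mu)$. Then $\Gamma_t(\mu_t)-\Gamma_{t-1}(\mu_t)\ge\ln(1+h_t/2)\ge h_t/3$, and so

$$\frac13\sum_th_t\le\Gamma_n(\mu_n)+\sum_{t<n}\big(\Gamma_t(\mu_t)-\Gamma_t(\mu_{t+1})\big).$$

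Let $R=\|X\|_F^2/\xi$. Applying concavity to the $k$ largest eigenvalues and $\ln(1+a)\le a$ to the others gives $\Gamma_n(\mu_n)\le k\ln(1+R)+2k/\epsilon$. For $\mu\ge\mu_t$,

$$-\frac{d\,\Gamma_t(\mu)}{d\ln\mu}=\mathrm{tr}\big(C_t(C_t+\mu I)^{-1}\big)\le k+\frac{\mathrm{tail}(C_t)}{\mu}\le\frac{3k}\epsilon .$$

The remaining sum is thus at most $\frac{3k}\epsilon\ln(\mu_n/\mu_1)\le\frac{3k}\epsilon\ln(1+R)$. ∎

**Proof of Theorem 4.2** We repeat the construction of Deshpande and Vempala (2006) at $L$ scales. Let $a=1/(8\epsilon)\ge1$, let $b=\lceil a(1+a)\rceil$, and let $s_j=2^{j+1}\xi/k$. The stream consists of blocks $j=1,\dots,L$, and each block consists of $k$ groups. A group in block $j$ has the columns

$$\sqrt{s_j/b}\;\big(e_0+\sqrt a\,e_i\big),\qquad i=1,\dots,b,$$

where $e_0,\dots,e_b$ are orthonormal and different groups use orthogonal subspaces.

Suppose that $q$ columns of this group are kept. The projection of $e_0$ onto their span has squared length $q/(a+q)$. So the squared norm of the projected group is at most

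$$\frac{s_j}b\Big(q(1+a)+\frac{bq}{a+q}\Big)\le\frac{2s_jq}a .\tag{4.3}$$

Let $X_j$ consist of the first $j$ blocks. Then

$$\|X_j\|_F^2\le4aks_j=\frac{ks_j}{2\epsilon},\qquad \mathrm{head}(X_jX_j^\top)\ge ks_j,\qquad\xi\le \frac{ks_j}4 .$$

For $j=L$, the first inequality is the stated bound on $\|X\|_F^2$. The stream could end after block $j$, or continue with zero columns. Hence (4.1) forces the expected squared norm of the projection of $X_j$ onto the columns kept so far to be at least $ks_j-ks_j/2-ks_j/4$.

Let $q_i$ be the expected number of columns kept from block $i$. By (4.3),

$$\sum_{i\le j}2^{i-j}q_i\ge\frac{ka}8=\frac k{64\epsilon}\qquad\text{for every }j\le L.$$

Summing over $j$ gives $2\sum_iq_i\ge kL/(64\epsilon)$. ∎

## 5 Conclusions

For deterministic online PCA with relative error $1+\epsilon$, the required number of coordinates is $\Theta(k/\epsilon)$, regardless of the length, scale and conditioning of the stream. Selecting actual columns costs one further logarithmic factor in the scale of the data.

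Our lower bound for PCA uses a stream that reacts to the outputs. We do not know whether randomization allows fewer coordinates on streams that are fixed in advance. It would also be interesting to reduce the memory from $O(d^2)$ to $O(d\ell)$, and to obtain a similar guarantee in the spectral norm.

## References

K. Abed-Meraim, A. Chkeif and Y. Hua. Fast orthonormal PAST algorithm. *IEEE Signal Processing Letters*, 2000.

J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 2012.

A. Bhaskara, S. Lattanzi, S. Vassilvitskii and M. Zadimoghaddam. Residual based sampling for online low rank approximation. *FOCS*, 2019.

C. Boutsidis, D. Garber, Z. Karnin and E. Liberty. Online principal components analysis. *SODA*, 2015.

V. Braverman, P. Drineas, C. Musco, C. Musco, J. Upadhyay, D. Woodruff and S. Zhou. Near optimal linear algebra in the online and sliding window models. *FOCS*, 2020.

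K. Clarkson and D. Woodruff. Numerical linear algebra in the streaming model. *STOC*, 2009.

M. Cohen, C. Musco and J. Pachocki. Online row sampling. *APPROX/RANDOM*, 2016.

M. Dereziński and M. Warmuth. Reverse iterative volume sampling for linear regression. *Journal of Machine Learning Research*, 2018.

A. Deshpande and S. Vempala. Adaptive sampling and fast low-rank matrix approximation. *APPROX/RANDOM*, 2006.

S. Douglas. Numerically-robust adaptive subspace tracking using Householder transformations. *IEEE Sensor Array and Multichannel Signal Processing Workshop*, 2000.

E. Epperly. A new analysis of the randomly pivoted Cholesky algorithm. arXiv:2608.20633, 2026.

M. Ghashami, E. Liberty, J. Phillips and D. Woodruff. Frequent Directions: simple and deterministic matrix sketching. *SIAM Journal on Computing*, 2016.

V. Guruswami and A. Sinop. Optimal column-based low-rank matrix reconstruction. *SODA*, 2012.

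Z. Karnin and E. Liberty. Online PCA with spectral bounds. *COLT*, 2015.

T. Sarlós. Improved approximation algorithms for large matrices via random projections. *FOCS*, 2006.

M. Warmuth and D. Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *Journal of Machine Learning Research*, 2008.

B. Yang. Projection approximation subspace tracking. *IEEE Transactions on Signal Processing*, 1995.
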